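\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\loss}{\frac1n\, l(\A\mid G,X,Y)}

\title{A Short Proof of the FeatProp Loss Bound via \\ Counting Label Mismatches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FeatProp chooses the nodes of a graph to label by K-Medoids clustering of propagated features. Its guarantee, due to Wu, Xu, Singh, Yang and Dubrawski, bounds the loss of a graph convolution network by a multiple of the clustering cost plus $\sqrt{L\log(1/\delta)/(2n)}$. Earlier proofs of such bounds condition on the trained model, estimate its expected loss at each node, and apply Hoeffding's inequality. We replace these steps by one application of Markov's inequality, to the exponential of a count that does not involve the trained model. This gives the stated confidence term for every loss bound $L$, and in fact the smaller term $\min\{L,\log(1/\delta)/(2n)\}$. We assume zero training loss in the form used by the original proof, since the theorem is false under the weaker literal reading. The explicit constant in the original appendix is also false in general. We recover it under three conditions and show that none of them can be dropped.
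\end{abstract}

\section{Introduction}

Labels on the nodes of a large graph are often costly, so it matters which nodes are sent for annotation. The FeatProp method of \citet{wu2019} smooths the node features along the edges, clusters the result, and queries the cluster centers. Their Theorem~1 supports this choice: a Graph Convolution Network (GCN) that fits the queried nodes has a loss on the whole graph that is controlled by the K-Medoids cost.

The original proof, like its later relatives, treats the losses at the nodes as the random variables to be concentrated. These losses depend on the trained network, which depends on the labels. One must therefore condition on the training process, argue that the remaining labels are still independent, and estimate each conditional mean before applying Hoeffding's inequality.

We concentrate a simpler quantity: the number of nodes whose label could not have occurred at the nearest queried node. It is a sum of independent indicators from the outset, and its mean is at most a multiple of the clustering cost. The inequality $1+x\le e^x$ then suffices.

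\begin{itemize}
\item We give a short, self-contained proof of the bound in Theorem~1 of \citet{wu2019}, for every depth, number of classes and loss bound.
\item The same proof improves the confidence term from order $n^{-1/2}$ to order $n^{-1}$. It covers all admissible trained networks on a single event.
\item We identify two parts of the printed statement that cannot be proved as written. First, zero training loss must cover every label that a queried node can take, as it implicitly does in the original proof. Second, the value $(\lambda+L)(\alpha/2)^K$ given for the constant in the original appendix needs extra conditions. In both cases we give counterexamples and prove a corrected bound.
\end{itemize}

\section{Related Works}

\textbf{Covering bounds.} Comparing a point with its nearest labeled neighbor goes back to \citet{cover1967}. \citet{sener2018}, building on \citet{berlind2015}, used this comparison to bound the loss of a neural network by a covering radius. \citet{wu2019} adapted their argument to GCNs and kept the mean distance. \citet{mathelin2022} obtain a K-Medoids bound for deterministic labels and losses that obey the triangle inequality. \citet{yehuda2022} bound the error of the nearest-neighbor rule through the purity of small balls. \citet{ma2023} pointed out that the proofs of Sener and Savarese and of Wu et al.\ make an unstated assumption on the labels of the queried points.

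The closest work is \citet{equilbey2026}, which contains the simplest earlier proofs that we know. It makes the unstated assumption explicit as (H4) and shows that zero observed loss is not enough. Its Proposition~1 is a deterministic bound that charges a Lipschitz term to points that agree with their nearest labeled point, and $L$ to the others. Our inequality~(\ref{eq:split}) is that split, with the observed label replaced by the set of possible labels. For its high-probability bounds (Theorem~1 and Proposition~2), that paper returns to conditional expected losses and Hoeffding's inequality, which also lets it treat adaptive selection. Our contribution is to finish directly from the count. We do so by the classical exponential moment method \citep{chernoff1952}, with the exponent chosen to give the FeatProp confidence term.

\textbf{Random activations.} Modeling ReLU units as random gates follows \citet{choromanska2015}, \citet{kawaguchi2016} and, on graphs, \citet{xu2018}. \citet{wu2019} use this model to make the mean output of a GCN linear in the propagated features. We keep this step of their argument and include its short derivation.

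\section{Preliminaries}

The graph $G$ has nodes $1,\dots,n$ and a feature matrix $X$ with rows $x_i$. The labels $Y=(y_1,\dots,y_n)$ take values in $\{1,\dots,C\}$. They are independent, with fixed probabilities $\eta_c(i)=\Pr[y_i=c]$. In the one-step setting of \citet{wu2019}, a nonempty set $\s$ of nodes is chosen before any label is seen, and a network $\A$ is then trained. We treat $\s$ as fixed. Throughout, $0<\delta<1$ and logarithms are natural.

\subsection{Graph Convolution Model}

Let $S=(I+D)^{-1/2}(A+I)(I+D)^{-1/2}$, where $A$ and $D$ are the adjacency and degree matrices. A $K$-layer GCN \citep{kipf2017} computes
\[
X^{(0)}=X,\qquad X^{(k)}=\mathrm{ReLU}\big(SX^{(k-1)}\Theta_k\big),\quad k=1,\dots,K.
\]
We follow the conventions of the original proof. The score $\A_{i,c}$ of class $c$ at node $i$ is the $(i,c)$ entry of $X^{(K)}$, and label $c$ incurs the loss $l(\A_{i,c},c)$. The ReLU activations are modeled by random gates $\sigma$, and $\E_\sigma$ averages over the gates with weights and labels held fixed. The \emph{expected classification loss} is
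\[
l(\A\mid G,X,Y)=\sum_{i=1}^n \ell_i(y_i),\qquad \ell_i(c)=\E_\sigma\, l(\A_{i,c},c).
\]
The gate model is an idealization inherited from \citet{wu2019}. All our bounds concern this average over the gates.

\section{Proof Strategy \& Theoretical Analysis}

\subsection{Label Mismatches under Feature Propagation}

Let $\pi(i)\in\s$ be a selected node nearest to $i$ in propagated features, with $\pi(i)=i$ for $i\in\s$. Put
\[
d_i=\|(S^KX)_i-(S^KX)_{\pi(i)}\|_2,\qquad
\bar d=\frac1n\sum_{i=1}^n d_i=\frac1n\sum_{i=1}^n\min_{j\in\s}\|(S^KX)_i-(S^KX)_j\|_2 .
\]
FeatProp chooses $\s$ to make $\bar d$ small, but the analysis applies to any $\s$.

For $j\in\s$, let $T_j=\{c:\eta_c(j)>0\}$ be its set of possible labels, and let $m=\max_{j\in\s}|T_j|\le C$. Call node $i$ a \emph{mismatch} if $y_i\notin T_{\pi(i)}$. This event depends on $y_i$ alone.

\subsection{The Classification Loss Bound}

\begin{theorem}[informal]\label{th:main}
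Let the loss take values in $[-L,L]$. Under the assumptions of Appendix~\ref{app:main}, there is a constant $c_0$, independent of $G$, $X$, $\s$, $n$ and $\delta$, such that with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\loss\;\le\; c_0\,\bar d+\min\Big\{L,\frac{\log(1/\delta)}{2n}\Big\}
\;\le\; c_0\,\bar d+\sqrt{\frac{L\log(1/\delta)}{2n}}.
\end{equation}
\end{theorem}

The outer inequality is the bound of \citet{wu2019}. Their K-Center bound follows too, since $\bar d\le\max_i d_i$.

The reason is as follows. A node that is not a mismatch costs $O(d_i)$. A mismatch costs at most $L$ and has probability $O(d_i)$. Markov's inequality bounds the number of mismatches by a multiple of its mean plus $\log(1/\delta)/(2L)$. Finally, the square root in (\ref{eq:main}) is the geometric mean of the two entries of the minimum. Table~\ref{tab:compare} compares this with the earlier arguments, and Appendix~\ref{app:main} gives the full proof.

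\begin{table}[ht]
\centering\small
\begin{tabular}{l|ccc}
\toprule
 & \citet{wu2019} & \citet{equilbey2026} & Theorem~\ref{th:main}\\
\midrule
Conditions on the trained model & yes & yes & no\\
Averages each loss over the label & yes & yes & no\\
Uses Hoeffding's inequality & yes & yes & no\\
Confidence term obtained & $L\sqrt{2t/n}$ & $L\sqrt{t/(2n)}$ & $\min\{L,t/(2n)\}$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proofs, with $t=\log(1/\delta)$. The first confidence term is what Hoeffding's inequality gives for the range $[-L,L]$; Wu et al.\ print $\sqrt{Lt/(2n)}$ at that step.}
\label{tab:compare}
\end{table}

\subsection{Why not the Printed Constant}

Let $\lambda$ be the Lipschitz constant of the loss, and let $\rho$ be the bound on the product of the weights defined in Appendix~\ref{app:main}. Our proof gives the coefficient $\big(\lambda+\frac m2(e^{2L}-1)\big)\rho$ for $\bar d$. Exponential growth in $L$ is unavoidable if the square root in (\ref{eq:main}) is kept (Section~\ref{sec:examples}). The same count also gives a coefficient that is linear in $L$, with a different confidence term.

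\begin{theorem}\label{th:linear}
With the hypotheses of Theorem~\ref{th:main}, the following holds with probability at least $1-\delta$:
\[
\loss\le(\lambda+mL)\rho\,\bar d+L\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
\end{theorem}

The appendix of \citet{wu2019} asserts the outer inequality of (\ref{eq:main}) with $c_0=(\lambda+L)(\alpha/2)^K$, where $\alpha$ bounds the weights of each neuron. Theorem~\ref{th:linear} proves this assertion when
\begin{equation}\label{eq:three}
L\le1,\qquad m=1,\qquad \rho=(\alpha/2)^K\text{ is admissible}.
\end{equation}
The second condition is automatic if no prediction has zero loss for two different classes. The third holds if $\alpha$ bounds the $\ell_1$ norm of each neuron's weights, as in \citet{sener2018}.

\section{Counterexamples}\label{sec:examples}

This section shows that the changes to the printed statement are necessary. The proofs of the theorems do not use it. In every example $G$ has no edges, so $S=I$, and $\s=\{1\}$ is an optimal K-Medoids set of size one. The true network has weights $\Theta_k^*$, so that $\eta(i)=2^{-K}x_i\Theta_1^*\cdots\Theta_K^*$.

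\subsection{The Meaning of Zero Training Loss}

Here $K=1$, every $x_i$ equals $1$, and all neurons share one gate. Thus $\bar d=0$, so the value of $c_0$ is irrelevant, and Assumption~1(ii) holds with equality.

\textbf{Observed labels are not enough.} Take $\Theta_1^*=(1,1)$, so the labels are fair coins, and $l(u,c)=\min\{1,|u|\}$. Let $\A$ have weight $0$ for class $y_1$ and weight $1$ for the other class. Its observed training loss is zero. Each node with $y_i\ne y_1$ costs $1/2$. As $n\to\infty$, the average loss tends to $1/4$ in probability, while the bound tends to $0$.

\textbf{Cancellation is not enough.} Take $n=2$ and $\Theta_1^*=(\frac23,\frac23,\frac23)$, and let $l(u,c)$ be $u$ clipped to $[-L,L]$. Let $\A$ have weight $0$ for class $y_1$ and weights $L$ and $-L$ for the other two. Both $\ell_1(y_1)$ and $\sum_c\eta_c(1)\ell_1(c)$ vanish. Yet the average loss is $L/4$ with probability $1/3$, which violates the bound for $\delta=1/4$ and $L\ge6$.

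\subsection{The Explicit Constant}

Now $\A$ has all weights zero and the loss depends only on the class, so $\lambda=0$. Each example satisfies Assumptions~1--4 and two of the three conditions in (\ref{eq:three}). We bound from below any $c_0$ for which the outer inequality of (\ref{eq:main}) holds.

\textbf{Large losses.} Take $n=2$, $K=1$, $\Theta_1^*=2I$, $\alpha=2$ and $l(u,c)=L\cdot\mathbf 1[c=2]$. Let $x_1=(1,0)$ and $x_2=(1-\varepsilon,\varepsilon)$, where $\varepsilon=e^{-L/4}$. Then $\bar d=\varepsilon/\sqrt2$, and the average loss is $L/2$ with probability $\varepsilon$. Letting $\delta$ increase to $\varepsilon$ gives $L/2\le c_0\varepsilon/\sqrt2+L/4$, that is,
\[
c_0\ge \frac{L\,e^{L/4}}{2\sqrt2}.
\]
For $L\ge5$ this exceeds the printed value, which is $L$.

\textbf{Several possible labels.} Take $K=1$, $C=2m$, $L=1$ and $l(u,c)=\mathbf 1[c>m]$. Half of the nodes, including node $1$, have feature $(1,0)$, and the rest have $(1,1)$. Column $c$ of $\Theta_1^*$ is $\frac2m(1,-1)^\top$ for $c\le m$ and $\frac2m(0,1)^\top$ otherwise, so $\alpha=2\sqrt2/m$. The first half has labels at most $m$, and the second has labels above $m$. The average loss and $\bar d$ both equal $1/2$. Letting $n\to\infty$ gives $c_0\ge1=(m/\sqrt2)(\alpha/2)$, which exceeds the printed value for $m\ge2$.

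\textbf{Wide layers.} Take $K=2$, $C=2$, $L=1$ and $l(u,c)=\mathbf 1[c=2]$. Half of the nodes, including node $1$, have feature $(1,0)$, and the rest have $(0,1)$. The hidden layer has even width $h$. For $c=1,2$, a group of $h/2$ neurons reads coordinate $c$ with weight $\alpha$ and feeds output $c$ with weight $\alpha\sqrt{2/h}$. All other weights vanish, so every column has Euclidean norm $\alpha$. Choose $\alpha$ with $\alpha^2\sqrt{h/2}=4$, which makes $\eta(i)=x_i$. The average loss is $1/2$ and $\bar d=1/\sqrt2$. Letting $n\to\infty$ gives $c_0\ge1/\sqrt2=\frac12\sqrt h\,(\alpha/2)^2$, which exceeds the printed value for $h\ge6$.

\section{Conclusion}

The FeatProp bound follows from counting label mismatches. Because the count does not involve the trained network, no conditioning on training is needed. Because its mean is controlled by the clustering cost, a crude exponential moment estimate suffices, and it gives a smaller confidence term than the one originally stated.

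\section*{Broader Impact Statement}

This note concerns the proof of an existing guarantee and introduces no method or data. The guarantee rests on an idealized model of activations and should not be read as a certificate for a deployed network.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The assumptions are numbered as in \citet{wu2019} and made precise according to their use in that paper's proof.

\medskip\noindent
\textbf{Assumption 1.}
\begin{itemize}
\item[(i)] The training loss is zero: $\ell_j(c)=0$ for all $j\in\s$ and $c\in T_j$.
\item[(ii)] For $i\notin\s$, $j\in\s$ and every realization of the gates, $\A_{i,y_j}\le\A_{j,y_j}$, and $\A_{i,c}\ge\A_{j,c}$ for $c\ne y_j$.
\item[(iii)] Some $K$-layer GCN $\M^*$ gives the label probabilities: $\eta_c(i)=\E_\sigma\M^*_{i,c}$ for all $i$ and $c$.
\end{itemize}
The original proof uses zero training loss when it discards the term $\sum_c\eta_c(j)\,l(\A_{j,c},c)$. For a nonnegative loss, the vanishing of this term is exactly (i). For a signed loss, (i) also excludes cancellation between classes, which Section~\ref{sec:examples} shows cannot be allowed.

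\medskip\noindent
\textbf{Assumption 2.} Each function $l(\cdot,c)$ is $\lambda$-Lipschitz with values in $[-L,L]$, where $L>0$.

\medskip\noindent
\textbf{Assumption 3.} In both networks, every column of every $\Theta_k$ has Euclidean norm at most $\alpha$.

\medskip\noindent
\textbf{Assumption 4.} In both networks, each ReLU multiplies its input by a gate in $\{0,1\}$. Given the data, the weights and the gates of earlier layers, each gate equals $1$ with probability $1/2$. Gates within a layer may be dependent.

\medskip
Let $\rho$ be any upper bound, valid for both networks, on the Euclidean norms of the columns of $W=2^{-K}\Theta_1\cdots\Theta_K$. If layer $k$ has width at most $h_k$, Assumption~3 gives $\|\Theta_k\|_{\mathrm{op}}\le\|\Theta_k\|_F\le\alpha\sqrt{h_k}$. So we may always take
\[
\rho=(\alpha/2)^K\sqrt{h_1\cdots h_{K-1}}.
\]
If $\alpha$ bounds the $\ell_1$ norms of the columns, we may take $\rho=(\alpha/2)^K$, because the largest column $\ell_1$ norm is submultiplicative and $\|\cdot\|_2\le\|\cdot\|_1$.

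\medskip\noindent
\textbf{Theorem~\ref{th:main} (restated).} \emph{Let $\kappa=(e^{2L}-1)/2$. Under Assumptions~1--4, inequality (\ref{eq:main}) holds with probability at least $1-\delta$ for $c_0=(\lambda+m\kappa)\rho$, and hence also for $c_0=(\lambda+C\kappa)\rho$. One event serves for all networks $\A$ that satisfy the assumptions with this $\rho$.}

\begin{proof}
By Assumption~4, $\E_\sigma X^{(k)}=\frac12S\,(\E_\sigma X^{(k-1)})\,\Theta_k$, so each network has mean output $S^KXW$. Fix a node $i$ and let $j=\pi(i)$. By Cauchy--Schwarz and Assumption~1(iii), for every class $c$,
\begin{equation}\label{eq:lip}
|\E_\sigma(\A_{i,c}-\A_{j,c})|\le\rho d_i,\qquad |\eta_c(i)-\eta_c(j)|\le\rho d_i .
\end{equation}

For $c\in T_j$, Assumptions~1(i) and~2 give
\[
\ell_i(c)=\ell_i(c)-\ell_j(c)\le\lambda\,\E_\sigma|\A_{i,c}-\A_{j,c}|=\lambda\,|\E_\sigma(\A_{i,c}-\A_{j,c})|\le\lambda\rho d_i .
\]
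The second equality holds because the difference keeps one sign as the gates vary, by Assumption~1(ii); it is zero if $i\in\s$. Any other label costs at most $L$. Hence, if $N$ is the number of mismatches,
\begin{equation}\label{eq:split}
\loss\le\lambda\rho\,\bar d+\frac{LN}{n}.
\end{equation}

Since $\sum_{c\in T_j}\eta_c(j)=1$, node $i$ is a mismatch with probability
\begin{equation}\label{eq:p}
p_i=\sum_{c\in T_j}\big(\eta_c(j)-\eta_c(i)\big)\le m\rho d_i .
\end{equation}
The labels are independent and $1+x\le e^x$, so
\[
\E\,e^{2LN}=\prod_{i=1}^n(1+2\kappa p_i)\le\exp\big(2n\,m\kappa\rho\,\bar d\big).
\]
By Markov's inequality, $2LN\le 2n\,m\kappa\rho\,\bar d+\log(1/\delta)$ with probability at least $1-\delta$. This event does not involve $\A$. Dividing by $2n$ and substituting in (\ref{eq:split}) gives
\[
\loss\le c_0\,\bar d+\frac{\log(1/\delta)}{2n}.
\]
The left side is also at most $L$, which yields the first inequality of (\ref{eq:main}). The second is $\min\{a,b\}\le\sqrt{ab}$.
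\end{proof}

If the network instead predicts with its mean output $S^KXW$, the scores are not random, and the same proof works without Assumption~1(ii).

\section{Proof of Theorem~\ref{th:linear}}

Only the estimate of the exponential moment changes. We use the Bernoulli case of the lemma of \citet{hoeffding1963}, with its standard proof. For $p\in[0,1]$, the function $\varphi(\theta)=\log(1-p+pe^\theta)$ has $\varphi(0)=0$, $\varphi'(0)=p$ and $\varphi''=\varphi'(1-\varphi')\le1/4$. Thus $\varphi(\theta)\le p\theta+\theta^2/8$. By independence and (\ref{eq:p}), for $\theta>0$,
\[
\E\,e^{\theta N}\le\exp\big(\theta n\,m\rho\,\bar d+n\theta^2/8\big).
\]
Take $\theta=\sqrt{8\log(1/\delta)/n}$. By Markov's inequality, with probability at least $1-\delta$,
\[
\frac Nn\le m\rho\,\bar d+\frac\theta8+\frac{\log(1/\delta)}{n\theta}=m\rho\,\bar d+\sqrt{\frac{\log(1/\delta)}{2n}}.
\]
Substituting in (\ref{eq:split}) completes the proof. \qed

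\section{Addendum on Noisy Training Labels}

Suppose that Assumption~1(i) is weakened to $\ell_j(y_j)=0$ for $j\in\s$. Section~\ref{sec:examples} shows that an extra term is then needed. Define
\[
\nu=\frac1n\sum_{i\notin\s}\big(1-\eta_{y_{\pi(i)}}(\pi(i))\big).
\]
A label uncertainty term of this kind also appears in \citet{ayres2026}.

Condition on the labels of $\s$ and define mismatches using $T_j=\{y_j\}$. Inequality (\ref{eq:split}) is unchanged, and the mismatch events remain independent. We have $p_i=0$ for $i\in\s$. For $i\notin\s$ and $j=\pi(i)$, (\ref{eq:lip}) gives
\[
p_i=1-\eta_{y_j}(i)\le1-\eta_{y_j}(j)+\rho d_i .
\]
So $\frac1n\sum_ip_i\le\rho\bar d+\nu$, and this bound takes the place of $m\rho\bar d$ in both exponential moment estimates. Theorems~\ref{th:main} and~\ref{th:linear} therefore hold under the weaker assumption, with $m$ replaced by $1$ and with $\kappa\nu$ and $L\nu$, respectively, added to their right sides.

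\end{document}
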